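# Geometry of Local and Central Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract—** A privacy cone specifies what an output may reveal about one record. It extends to many records through its minimal and its maximal tensor product. For $\epsilon$-differential privacy, the maximal product demands that an algorithm be exactly a post-processing of randomized response whenever every record is narrowed down to two candidates. We show that this guarantee has only a polynomial cost. On independent, identically distributed records from a finite domain, it allows the output distribution of any 1-differentially private algorithm to be reproduced within distance $\alpha$. The number of records needed is polynomial in the original number, the record length, $1/\alpha$ and $1/\epsilon$. For $\epsilon\le1$, the minimal product is equivalent in the same sense to the local model, and the two products are exponentially far apart. Both equivalences extend to polyhedral cones of bounded spread, the first with an unavoidable polynomial dependence on the logarithm of the number of inequalities. The results concern sample size, not running time.

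## 1 Introduction

Sensitive data can be protected by a trusted curator, who sees every record and randomizes the result. It can also be protected by the individuals themselves, who randomize whatever they send. These are the central and local models of differential privacy [2], [3]. The local model is far more expensive: some tasks on $d$-bit records need polynomially many records with a curator and $2^{\Omega(d)}$ without one [3].

This expense buys two different things. One is that nobody has to be trusted. The other is a stronger guarantee about the published output. Suppose an attacker has narrowed each record down to two candidates, with arbitrary correlations between individuals. Then a local protocol reveals no more than independent randomized responses would [5]. This gives protection for parities [4] and improved protection for groups [6], neither of which follows from differential privacy with the same parameter.

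It is natural to ask which of the two benefits causes the exponential cost. Lin and Kifer [1] supply a language for the question. They describe a privacy definition by a convex cone of permitted likelihood vectors, and they ask which principles of algorithm design survive a change of definition. We apply to their cones the minimal and maximal tensor products of convex geometry [7]. Local protocols lie in the minimal product. The randomized response guarantee turns out to be exactly the maximal product.

Our main result is that *the maximal product has the statistical power of the central model, while the minimal product has the statistical power of the local model.* Both statements hold for independent, identically distributed records, up to polynomial changes in sample size, where the polynomial also involves the record length. Thus a curator can learn parities, or answer exponentially many queries, while giving the full randomized response guarantee. More generally, a privacy definition that accepts local protocols and can be checked on a few candidates per individual costs at most polynomially more than differential privacy.

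For binary records the two products coincide, and the resulting definition was analyzed in [4], [5]. For full-dimensional cones, Aubrun, Lami, Palazuelos and Plávala [8] showed that the products differ unless the cone is simplicial, but that result does not measure the difference in utility. Blanc, Pires and Pitassi [9] showed that, under suitable axioms, *weakening* differential privacy saves only polynomially many records. Our result concerns *strengthening* it. We know of no earlier algorithm that gives the exact randomized response guarantee and escapes the exponential lower bound for learning parities.

The difficulty lies in exactness. A simulator who knows the two candidates for every record can estimate averages from randomized responses, so approximate simulation is often easy. A conic definition tolerates no error, and one algorithm must work for all choices of candidates at once. We obtain such an algorithm as a signed combination of local protocols whose negative parts cancel.

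Section 2 fixes notation, and Section 3 defines the tensor products and derives their meaning. Section 4 contains the main construction, which answers many queries within the maximal product. Section 5 uses it to imitate arbitrary central algorithms and shows that the complexity of the cone must enter the bound. Section 6 treats the minimal product and separates the two.

## 2 Notation and Terminology

Records come from a finite set $X$ with $|X|\ge2$. An *algorithm* $\mathfrak M$ on $n$ records has domain $X^n$ and a countable range. The *row* of an output $\omega$ is the function $x\mapsto\Pr(\mathfrak M(x)=\omega)$. Logarithms written $\log$ are in base 2.

For a distribution $P$ on $X$, let $\mathfrak M(P^n)$ be the output distribution on $n$ independent records drawn from $P$. We write $\mathrm{TV}$ for total variation distance.

**Definition 2.1 (Imitation).** *An algorithm $\mathfrak M'$ on $n'$ records $\alpha$-imitates $\mathfrak M$ if $\mathrm{TV}(\mathfrak M'(P^{n'}),\mathfrak M(P^n))\le\alpha$ for every $P$.*

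Imitation preserves, up to $\alpha$, the expectation of every utility in $[0,1]$ that depends on $P$ and the output. Independence of the records is assumed only in statements about utility. All privacy statements hold for every dataset.

**Definition 2.2 (Privacy Cone [1]).** *A privacy cone is a closed convex cone $C\subseteq\mathbb R^X_{\ge0}$ that contains the constant function $\vec1$.*

We identify $\ell\in\mathbb R^X$ with the functional $\ell(u)=\sum_x\ell(x)u(x)$, and put
$$C^*=\{\ell:\ell(u)\ge0\text{ for all }u\in C\},\qquad B=\{\ell\in C^*:\ell(\vec1)=1\}.$$
The set $B$ contains every distribution, including the point masses $\delta_x$. It usually contains vectors with negative entries as well.

A *private query* is a function $f$ with $f\in C$ and $\vec1-f\in C$. It represents the one-bit algorithm that reports 1 with probability $f(x)$. Note that $\ell(f)\in[0,1]$ for all $\ell\in B$.

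**Definition 2.3 (Size and Spread).** *A privacy cone has size at most $N$, where $N\ge2$, if it is the solution set of at most $N$ homogeneous linear inequalities. It has spread at most $\Gamma$ if $\Gamma(\min u)\vec1-u\in C$ for every $u\in C$.*

The main example is the cone of differential privacy,
$$C_\epsilon=\{u: u(b)\le e^\epsilon u(a)\text{ for all }a\ne b\},\qquad\epsilon>0.$$
It has size at most $|X|^2$ and spread at most $1+e^\epsilon$.

We use three elementary facts.

- **(F1)** If $\ell\in C^*$ and $\ell(\vec1)=0$, then $\ell$ vanishes on every private query $f$, because $\ell(f)\ge0$ and $\ell(\vec1-f)\ge0$.
- **(F2)** If $C$ has size at most $N$, there are at most $N$ members of $B$, called *corners*, such that every $\ell\in B$ agrees on all private queries with a convex combination of corners. Indeed, the defining inequalities generate $C^*$ by Farkas' lemma. We drop those covered by (F1) and normalize the rest.
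- **(F3)** If $C$ has spread at most $\Gamma$ and $u\in C$ is nonzero, then $\min u>0$, and $u/(\Gamma\min u)$ is a private query with values in $[1/\Gamma,1]$.

## 3 Tensor Privacy Definitions

For $u:X^n\to\mathbb R$, define the multilinear form
$$u[\ell_1,\dots,\ell_n]=\sum_{x\in X^n}u(x)\,\ell_1(x_1)\cdots\ell_n(x_n).$$
If $u$ is a row, then $u[P,\dots,P]$ is the probability of its output on independent records from $P$.

**Definition 3.1 (Three Extensions of a Cone).** *An algorithm on $n$ records belongs to*

- *$\mathrm{Min}_n(C)$ if each row is a finite sum of products $u_1(x_1)\cdots u_n(x_n)$ with all $u_i\in C$;*
- *$\mathrm{Max}_n(C)$ if each row $u$ satisfies $u[\ell_1,\dots,\ell_n]\ge0$ for all $\ell_1,\dots,\ell_n\in C^*$;*
- *$\mathrm{Cen}_n(C)$ if each row becomes a member of $C$ whenever all records but one are fixed.*

All three definitions are conic in the sense of [1] and are closed under post-processing. The class $\mathrm{Cen}_n(C_\epsilon)$ is $\epsilon$-differential privacy.

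**Definition 3.2 (Local Protocol).** *Individuals broadcast randomized messages for a bounded number of rounds, using their own records, earlier messages and public coins. The probability of a transcript is a product of $n$ factors, one for each record. The class $\mathrm{Loc}_n(C)$ consists of the post-processings of protocols in which all these factors lie in $C$.*

For $C_\epsilon$ this is the fully interactive local model. We have
$$\mathrm{Loc}_n(C)\subseteq\mathrm{Min}_n(C)\subseteq\mathrm{Max}_n(C)\subseteq\mathrm{Cen}_n(C).\tag{1}$$
For the last inclusion, take all but one of the $\ell_i$ to be point masses.

We next identify what the maximal product guarantees. For $2\le m\le|X|$, an *$m$-box* is a set $S_1\times\dots\times S_n\subseteq X^n$ with all $|S_i|=m$. *Randomized response* on the box, with parameter $\epsilon'$, independently reports a member of each $S_i$. The true value is $e^{\epsilon'}$ times as likely as each other value.

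**Proposition 3.3.** *Let $e^{\epsilon'}-1=(m-1)(e^\epsilon-1)$. On every $m$-box, each algorithm in $\mathrm{Max}_n(C_\epsilon)$ is exactly a post-processing of randomized response with parameter $\epsilon'$. For $m=2$, where $\epsilon'=\epsilon$, this property characterizes $\mathrm{Max}_n(C_\epsilon)$.*

*Proof:* For $a\in S_i$, let $\rho_{i,a}:S_i\to[0,1]$ be the probability of reporting $a$, and put
$$\ell_{i,a}=\frac{1}{(m-1)(e^\epsilon-1)}\sum_{b\in S_i\setminus\{a\}}(e^\epsilon\delta_a-\delta_b)\in B.$$
For $b\neq a$, the number $\ell_{i,a}(\rho_{i,b})$ is proportional to $(m-1)e^\epsilon-(m-2)-e^{\epsilon'}=0$. Since $\sum_b\rho_{i,b}=\vec1$ on $S_i$, we also have $\ell_{i,a}(\rho_{i,a})=1$. Thus the two families are dual bases. On the box, every row has the unique expansion
$$u(x)=\sum_{a_1,\dots,a_n}u[\ell_{1,a_1},\dots,\ell_{n,a_n}]\prod_i\rho_{i,a_i}(x_i).$$
For fixed $(a_1,\dots,a_n)$, the coefficients sum to 1 over all rows. They therefore define a post-processing exactly when they are nonnegative, which holds in $\mathrm{Max}_n(C_\epsilon)$. When $m=2$, the $\ell_{i,a}$ run over a generating set of $C_\epsilon^*$ as $S_i$ varies. This gives the converse. □

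**Definition 3.4 (Checkability).** *A set $\mathfrak{Priv}$ of algorithms on $X^n$ is $m$-checkable if it contains every algorithm that agrees, on each $m$-box, with some member of $\mathfrak{Priv}$. That member may depend on the box.*

Every definition that only compares the output distributions of pairs of datasets is 2-checkable, whether or not the datasets are neighbors.

**Corollary 3.5.** *With $\epsilon'$ as above, every $m$-checkable definition that contains $\mathrm{Loc}_n(C_{\epsilon'})$ contains $\mathrm{Max}_n(C_\epsilon)$. In particular, $\mathrm{Max}_n(C_\epsilon)$ is the most restrictive 2-checkable definition that contains $\mathrm{Loc}_n(C_\epsilon)$.*

*Proof:* Randomized response on a box extends to a local protocol on $X^n$: treat each value outside $S_i$ as a fixed member of $S_i$. Now apply Proposition 3.3. The same proposition shows that $\mathrm{Max}_n(C_\epsilon)$ is 2-checkable, and (1) completes the proof. □

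## 4 Utility in the Maximal Product

In this section we show that the maximal product permits answering exponentially many queries. For ordinary differential privacy this is due to Blum, Ligett and Roth [10].

The main step is a test of whether any query exceeds a threshold. Its acceptance probability must stay in $[0,1]$ even when the records are replaced by arbitrary members of $B$. We start from the isolation idea of Valiant and Vazirani [11], in the form used for probabilistic polynomials for OR [12]. Such polynomials can take huge values on inputs where isolation fails. We control them with a ladder of thresholds and a family of damping factors.

**Proposition 4.1.** *Let $C$ have size at most $N$. Let $f_1,\dots,f_K$ be private queries, where $K\ge2$. Let $c_1,\dots,c_K\in\mathbb R$ and $\gamma,\beta\in(0,1/2]$. For some*
$$n=O\big(\gamma^{-6}\log^2N\,\log^{11}K\,\log^2(1/\beta)\big)$$
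*there is an algorithm in $\mathrm{Max}_n(C)$ with outputs "low" and "high" that behaves as follows on independent records from any $P$.*

- *If $P(f_j)\le c_j$ for all $j$, it outputs "low" with probability at least $1-\beta$.*
- *If $P(f_j)\ge c_j+\gamma$ for some $j$, it outputs "high" with probability at least $1-\beta$.*

*Proof:* We proceed in five steps. Put
$$L=\lceil\log K\rceil+1,\qquad\xi=\frac{\gamma}{8L+3},\qquad\eta=\frac\beta3,\qquad\lambda=\lceil1+\ln(1/\eta)\rceil .$$

**Step 1: A small set of score vectors.** The *scores* of $\ell\in B$ are $s_j(\ell)=\ell(f_j)-c_j$. Let $q=\lceil\xi^{-2}\ln(2K)\rceil$, and let $W\subseteq\mathbb R^K$ consist of the score vectors of all averages of $q$ corners, with repetition allowed. Then $|W|\le N^q$.

For every $\ell\in B$ there is a $w\in W$ with
$$|w_j-s_j(\ell)|<\xi\quad\text{for all }j.\tag{2}$$
This is Maurey's sampling argument, also used in [10]. Draw $q$ corners independently from the convex combination in (F2). By Hoeffding's inequality, their average violates (2) with probability at most $2Ke^{-2q\xi^2}<1$.

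For $w\in W$ and an integer $a$, put $H_a=\{j:w_j\ge2a\xi\}$. These sets decrease as $a$ grows. Call a level $h\in\{0,\dots,L\}$ *heavy* for $w$ if
$$|H_{4h+1}|\ge2^{L-h}.$$
Level 0 is never heavy, because $K<2^L$.

**Step 2: Isolating sets.** Let $t=\lceil8\ln(4LN^q)\rceil$. We claim that there are sets $S_{h,k}\subseteq\{1,\dots,K\}$, for $1\le h\le L$ and $1\le k\le t$, with the following properties. For every $w\in W$ and every $h\ge1$ such that level $h-1$ is not heavy:

- **(a)** $\sum_{k=1}^t|S_{h,k}\cap H_{4h-3}|\le t$.
- **(b)** If level $h$ is heavy, then for some $k$ the set $S_{h,k}\cap H_{4h-3}$ has exactly one element, and this element lies in $H_{4h+1}$.

To prove the claim, put each $j$ into each $S_{h,k}$ independently with probability $p=2^{h-L-2}$. Since level $h-1$ is not heavy, $p|H_{4h-3}|<1/2$. The sum in (a) is therefore a sum of independent bits with mean at most $t/2$. By the Chernoff bound, it exceeds $t$ with probability at most $e^{-t/6}$.

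If level $h$ is heavy, each $k$ independently satisfies (b) with probability at least
$$|H_{4h+1}|\,p\,(1-p)^{|H_{4h-3}|}\ge\tfrac14\cdot\tfrac12 .$$
So (b) fails with probability at most $e^{-t/8}$. The total failure probability is at most $2L|W|e^{-t/8}<1$. We fix sets for which there is no failure.

**Step 3: An auxiliary experiment.** Create $G=Lt(1+\lambda)$ groups. Each level $h\ge1$ owns $t$ groups, denoted $g(h,1),\dots,g(h,t)$, and a further set $\mathcal D_h$ of $\lambda t$ groups. Let
$$n=\big\lceil3G\xi^{-2}\ln(2GK^{G+1}/\eta)\big\rceil .$$

Given any $\ell_1,\dots,\ell_n\in B$, make the following independent random choices. Individual $i$ joins a uniformly random group $g_i$. For every $j$, this individual draws a bit $y_{i,j}$ with mean $\ell_i(f_j)$. Define
$$\hat s_{g,j}=\frac Gn\sum_{i:\,g_i=g}y_{i,j}-c_j,\qquad b_{g,j}(a)=\mathbf 1[\hat s_{g,j}\ge2a\xi].$$
Each level has an isolating product and a damping product:
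$$I_h=\prod_{k=1}^t\Big(1-\sum_{j\in S_{h,k}}b_{g(h,k),j}(4h)\Big),$$
$$D_h=\prod_{g\in\mathcal D_h}\Big(1-\frac1t\sum_{k=1}^t\sum_{j\in S_{h,k}}b_{g,j}(4h-2)\Big).$$
Let $\Phi=\prod_{h=1}^LI_hD_h$. It has exactly one factor for each group, and each factor has absolute value at most $K$. Hence $|\Phi|\le K^G$ always.

We claim that there is one function $\varphi:X^n\to\mathbb R$ such that
$$\mathbb E\,\Phi=\varphi[\ell_1,\dots,\ell_n]\quad\text{for all }\ell_1,\dots,\ell_n\in B.\tag{3}$$
Condition on $g_1,\dots,g_n$ and multiply out $\Phi$. Each resulting term uses at most one query from each group, so it depends on at most one bit of each individual. Sum over the values of those bits. The expectation of the term is then a linear combination of products $\prod_i\ell_i(r_i)$, where each $r_i$ is $\vec1$, some $f_j$, or some $\vec1-f_j$. The coefficients do not depend on the $\ell_i$. Averaging over $g_1,\dots,g_n$ proves (3).

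This also shows that $\varphi$ is a linear combination of products of private queries.

**Step 4: The range of $\Phi$.** Let $\bar\ell=\frac1n\sum_i\ell_i\in B$, and choose $w\in W$ satisfying (2) for $\bar\ell$. Let $\mathcal E$ be the event that $|\hat s_{g,j}-s_j(\bar\ell)|<\xi$ for all $g$ and $j$. The sum $\sum_i\mathbf 1[g_i=g]\,y_{i,j}$ consists of independent bits and has mean $n\bar\ell(f_j)/G\le n/G$. The Chernoff bound gives
$$\Pr(\text{not }\mathcal E)\le2GKe^{-\xi^2n/(3G)}\le\eta K^{-G}.\tag{4}$$
On $\mathcal E$ we have $|\hat s_{g,j}-w_j|<2\xi$, and therefore
$$b_{g,j}(a)=1\ \text{ if }j\in H_{a+1},\qquad b_{g,j}(a)=0\ \text{ if }j\notin H_{a-1}.\tag{5}$$
We show that $-\eta\le\Phi\le1$ on $\mathcal E$.

Suppose first that some level is heavy. Let $h\ge1$ be the first such level, and take $k$ from (b). By (5), exactly one bit in the $k$th factor of $I_h$ equals 1. That factor is zero, so $\Phi=0$, however large the other factors are.

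Suppose now that no level is heavy. Fix $h$, and put $Z=\sum_k|S_{h,k}\cap H_{4h-1}|$. By (5) and (a), every factor of $D_h$ lies in $[0,1-Z/t]$. Hence
$$0\le D_h\le e^{-\lambda Z}.$$
By (5), only indices in $H_{4h-1}$ contribute to $I_h$. Since $|1-z|\le e^z$ for $z\ge0$, we get $|I_h|\le e^Z$.

If $Z=0$, then $I_h=1$ and $I_hD_h\in[0,1]$. If $Z\ge1$, then $|I_hD_h|\le e^{-(\lambda-1)Z}\le\eta$. So every $I_hD_h$ lies in $[-\eta,1]$. This interval is closed under multiplication, so it contains $\Phi$.

**Step 5: The algorithm.** By (4), the complement of $\mathcal E$ contributes at most $\eta$ in absolute value to $\mathbb E\,\Phi$. Thus $-2\eta\le\mathbb E\,\Phi\le1+\eta$. Put
$$u=\frac{\varphi+2\eta}{1+3\eta}.$$
By (3), we have $0\le u[\ell_1,\dots,\ell_n]\le1$ on $B^n$. Taking point masses shows that $0\le u(x)\le1$ for every dataset $x$. The algorithm outputs "low" with probability $u(x)$, and "high" otherwise.

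The forms of both rows $u$ and $1-u$ are nonnegative on $B^n$. By (F1), they vanish whenever some $\ell_i\in C^*$ has $\ell_i(\vec1)=0$. Every other member of $C^*$ is a positive multiple of a member of $B$. Hence the algorithm belongs to $\mathrm{Max}_n(C)$.

For accuracy, take every $\ell_i=P$. If all $s_j(P)\le0$, then on $\mathcal E$ every bit $b_{g,j}(a)$ in $\Phi$ is zero and $\Phi=1$. So $\mathbb E\,\Phi\ge1-2\eta$, and $u[P,\dots,P]\ge1-3\eta=1-\beta$.

If some $s_j(P)\ge\gamma$, then $w_j>(8L+2)\xi$, so level $L$ is heavy. Then $\Phi=0$ on $\mathcal E$, so $\mathbb E\,\Phi\le\eta$ and $u[P,\dots,P]\le3\eta=\beta$.

Finally, $t=O(\xi^{-2}L\log N)$, and $n=O(G^2L\xi^{-2})=O(L^5\lambda^2\xi^{-6}\log^2N)$. This is the stated bound. □

To pass from testing to estimation we use multiplicative weights, following [13], [14].

**Lemma 4.2 (Multiplicative Weights).** *Let $v_1,\dots,v_M\in B$, and suppose $P$ agrees on private queries with a convex combination of them. Let $\ell'$ be their weighted average, starting from uniform weights. Whenever a private query $f$ with $P(f)-\ell'(f)\ge\tau>0$ is supplied, multiply the weight of each $v_k$ by $e^{4\tau v_k(f)}$ and normalize. Then there are at most $(\ln M)/(2\tau^2)$ updates.*

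*Proof:* The relative entropy of the weights representing $P$, with respect to the current weights, is nonnegative and starts at most $\ln M$. By Hoeffding's lemma, each update lowers it by at least $4\tau(P(f)-\ell'(f))-2\tau^2\ge2\tau^2$. □

**Theorem 4.3.** *Let $C$ have size at most $N$, let $f_1,\dots,f_K$ be private queries with $K\ge2$, and let $\alpha,\beta\in(0,1/2]$. For some*
$$n=O\Big(\alpha^{-8}\log^3N\,\log^{18}K\,\log^2\frac{\log N\log K}{\alpha\beta}\Big)$$
*there is an algorithm in $\mathrm{Max}_n(C)$ that, given independent records from any $P$, outputs a distribution $P'$ on $X$ such that $\max_j|P'(f_j)-P(f_j)|\le\alpha$ with probability at least $1-\beta$.*

*Proof:* Add the complements $\vec1-f_j$ to the list. Repeat queries until there are $2^r$ of them, where $r=\lceil\log2K\rceil$. Put $\gamma=\alpha/(4(r+1))$. We maintain $\ell'$ by Lemma 4.2, applied to the corners with $\tau=\alpha/4$. Write $e_j=P(f_j)-\ell'(f_j)$.

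A *test of $J$ at $a$* applies Proposition 4.1 to a fresh block of records. It uses the queries indexed by $J$, repeated if necessary, and the thresholds $c_j=\ell'(f_j)+a$. Unless the test errs, "high" implies $\max_Je_j>a$ and "low" implies $\max_Je_j<a+\gamma$.

Each round begins by testing the whole list at $\alpha/2-\gamma$. If the answer is "low", then all $|e_j|<\alpha/2$. We stop and output a distribution $P'$ that minimizes $\max_j|P'(f_j)-\ell'(f_j)|$. Since $P$ is a candidate, $P'$ has error at most $\alpha$.

If the answer is "high", we search by bisection. Suppose we know that $\max_Je_j>a$. Test one half of $J$ at $a-\gamma$. Keep that half on "high", and keep the other half on "low". In both cases the retained half has maximum greater than $a-\gamma$. After $r$ steps we hold an index with $e_j>\alpha/2-(r+1)\gamma=\alpha/4$, and we update $\ell'$.

If no test errs, at most $T=(r+1)(\lfloor8\alpha^{-2}\ln N\rfloor+1)$ tests are made. We reserve $T$ blocks, give each test error probability $\beta/T$, and output a fixed distribution if the blocks run out. This gives the stated accuracy and sample size.

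The row of a sequence of test outcomes is a product of rows of tests on disjoint blocks. Its multilinear form is the product of their forms and of the numbers $\ell_i(\vec1)$ for unused records. It is therefore nonnegative on $(C^*)^n$. The output is a post-processing of the sequence. □

## 5 The Maximal Product and Central Privacy

We now turn from queries to arbitrary algorithms. An algorithm may have infinitely many outputs, so we first show that few of them matter. As with the output bounds of [1], the reason is a dimension count.

**Lemma 5.1.** *Let $C$ have spread at most $\Gamma$, and let $\mathfrak Q$ be an algorithm on one record with rows in $C$. There is a set of at most $|X|^2$ private queries with the following property. If two distributions $P,P'$ agree within $\tau$ on these queries, then $\mathrm{TV}(\mathfrak Q(P),\mathfrak Q(P'))\le\Gamma\tau/2$.*

*Proof:* By (F3), each nonzero row $u_\omega$ equals $m_\omega f_\omega$, where $f_\omega$ is a private query and $m_\omega=\Gamma\min u_\omega$. We have $\sum_\omega m_\omega\le\Gamma$. Draw $\omega$ with probability proportional to $m_\omega$, and put $\Sigma=\mathbb E\,f_\omega f_\omega^{\mathsf T}$. For $\mu=P-P'$,
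$$2\,\mathrm{TV}(\mathfrak Q(P),\mathfrak Q(P'))\le\Gamma\,\mathbb E|\mu(f_\omega)|\le\Gamma\sqrt{\mu^{\mathsf T}\Sigma\mu}.$$
The mean of a bounded random vector in finite dimensions lies in the convex hull of its values. By Carathéodory's theorem, $\Sigma$ is therefore a convex combination of at most $\binom{|X|+1}2+1\le|X|^2$ matrices $f_\omega f_\omega^{\mathsf T}$. If $|\mu(f_\omega)|\le\tau$ for these $\omega$, then $\mu^{\mathsf T}\Sigma\mu\le\tau^2$. □

We can now prove the main theorem.

**Theorem 5.2.** *Let $C$ have size at most $N$ and spread at most $\Gamma$, and let $\alpha\in(0,1/2]$. Every $\mathfrak M\in\mathrm{Cen}_n(C)$ is $\alpha$-imitated by an algorithm in $\mathrm{Max}_{n'}(C)$, where*
$$n'\le\mathrm{poly}(n,\ \log|X|,\ \log N,\ \Gamma,\ 1/\alpha).$$
*The polynomial does not depend on $C$ or $\mathfrak M$.*

*Proof:* A *section* of $\mathfrak M$ is a one-record algorithm obtained by fixing all records but one. There are $n|X|^{n-1}$ sections, and their rows lie in $C$. Apply Lemma 5.1 to each of them. This produces a list of $K\le n|X|^{n+1}$ private queries, so $\log K=O(n\log|X|)$.

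Apply Theorem 4.3 to this list, with accuracy $\tau=\alpha/(\Gamma n)$ and failure probability $\alpha/2$, to obtain $P'$. Then draw $n$ artificial records from $P'$ and run $\mathfrak M$ on them. This is post-processing, so the whole algorithm is in $\mathrm{Max}_{n'}(C)$.

Suppose that $P'$ has the required accuracy. Replace $P$ by $P'$ one coordinate at a time. Conditional on the other records, each replacement changes the input distribution of one section. It therefore moves the output distribution by at most $\Gamma\tau/2$. Hence
$$\mathrm{TV}(\mathfrak M(P^n),\mathfrak M(P'^n))\le n\Gamma\tau/2=\alpha/2.$$
Adding the failure probability completes the proof. □

For differential privacy we may also change the budget, and we may start from the non-conic $(\epsilon,\delta)$ variant.

**Corollary 5.3.** *Let $\mathfrak M$ be a $(1,\delta)$-differentially private algorithm on $n$ records, where $\delta\ge0$. Let $\epsilon\in(0,1]$ and $\alpha\in(0,1/2]$. Then $\mathfrak M$ is $(\alpha+2n\delta)$-imitated by an algorithm in $\mathrm{Max}_{n'}(C_\epsilon)$, where*
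$$n'\le\mathrm{poly}(n,\ \log|X|,\ 1/\alpha,\ 1/\epsilon).$$
*With a further factor $\mathrm{poly}(m)$ in this bound, the imitating algorithm can be made to belong to every $m$-checkable definition that contains $\mathrm{Loc}_{n'}(C_\epsilon)$.*

*Proof:* We first use a standard clipping argument. Let $\mathfrak Q$ be a section, and let $\nu=\mathfrak Q(x_0)$ for a fixed $x_0\in X$. Clip each distribution $\mathfrak Q(x)$ entrywise to $[\nu/e,e\nu]$. By $(1,\delta)$-privacy, this removes at most $\delta$ mass and adds at most $\delta$ mass. Restore total mass 1 within the same bounds, either by only raising entries or by only lowering them. The result is within distance $\delta$ of $\mathfrak Q(x)$, and the new section has rows in $C_2$.

Apply Lemma 5.1 to the new sections, with the cone $C_2$ and $\Gamma=1+e^2$. The resulting queries $f$ take values in $[0,1]$. With $\theta=\tanh(\epsilon/2)$, each function $(1-\theta)/2+\theta f$ is a private query for $C_\epsilon$. Use Theorem 4.3 to answer these with accuracy $\theta\alpha/(\Gamma n)$, and continue as in Theorem 5.2. Clipping adds at most $2\delta$ to the cost of each of the $n$ replacements.

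For the last statement, replace $\epsilon$ by $\ln(1+(e^\epsilon-1)/(m-1))=\Omega(\epsilon/m)$ and use Corollary 3.5. □

Some polynomial loss is necessary. Differential privacy distinguishes the all-zero dataset from the all-one dataset with $O(1/\epsilon)$ records. Randomized response needs $\Omega(1/\epsilon^2)$ records, and by Proposition 3.3 so does the maximal product.

For general cones, the dependence on $\log N$ is also necessary.

**Proposition 5.4.** *For every $k\ge1$ there are a privacy cone $C$ on $k+1$ record values, of size at most $2^k$ and spread at most 4, and an algorithm in $\mathrm{Cen}_2(C)$ that can be $\frac1{16}$-imitated in $\mathrm{Max}_{n'}(C)$ only if $n'\ge\sqrt k/3$.*

*Proof:* Let $X=\{0,\dots,k\}$ and
$$C=\Big\{u:\sum_{j=1}^k|u(j)-u(0)|\le u(0)/2\Big\}.$$
There is one inequality for each choice of $k$ signs. If $u\in C$, then $\min u\ge u(0)/2$. So $4(\min u)\vec1-u$ has value at least $u(0)$ at 0, and it lies in $C$.

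The algorithm that outputs 1 with probability $\frac12+\frac14\mathbf 1[x_1=x_2\ne0]$, and outputs 0 otherwise, belongs to $\mathrm{Cen}_2(C)$. Let $u$ be the row of output 1 in an imitating algorithm. For $z\in\{0,1\}^k$, the functional $\ell_z=\delta_0+\sum_jz_j(\delta_j-\delta_0)$ lies in $B$. Hence
$$p(z)=u[\ell_z,\dots,\ell_z]$$
is a polynomial of degree at most $n'$ with values in $[0,1]$ on $\{0,1\}^k$. Imitation at the point masses gives $p(0)\le9/16$, and $p\ge11/16$ at every unit vector.

We use the degree bound of Nisan and Szegedy [15], which follows from symmetrization and Markov's inequality. A polynomial with values in $[0,1]$ on $\{0,1\}^k$ that exceeds $p(0)$ by at least $c>0$ at every unit vector has degree at least $\sqrt{ck/(1+c)}$. Here $c=1/8$. □

## 6 The Minimal Product and Local Privacy

The minimal product can be strictly larger than the local model. The following example adapts a product basis of Bennett et al. [16].

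Let $X=\{\pm1\}^2$ and $\theta=\tanh(\epsilon/2)$. For a record $(z,z')$, put $a^\pm=(1\pm\theta z)/2$ and $b^\pm=(1\pm\theta z')/2$. These four functions span extreme rays of $C_\epsilon$. Consider the rows
$$a^+\otimes a^+\otimes a^+,\qquad a^-\otimes a^-\otimes a^-,$$
together with the three cyclic shifts of each of $b^\pm\otimes a^+\otimes a^-$. These eight rows sum to 1, so they form an algorithm in $\mathrm{Min}_3(C_\epsilon)$.

Suppose that this algorithm were in $\mathrm{Loc}_3(C_\epsilon)$. By extremality of the factors, the row of each transcript would be proportional to one of the eight rows. Form five cones: the rays of the first two rows, and the cones spanned by the three $b^\pm$ pairs. Nonzero members of different cones have non-proportional factors in at least two positions. The children of a node in the protocol tree differ in at most one factor. By induction from the leaves, the row of every node therefore lies in one of the five cones. But the row of the root is constant, and it lies in none of them.

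Each of the eight rows does occur in some local protocol, so the local model is not a conic definition. Nevertheless, the minimal product gains only polynomially over it. The proof follows the way multiplicative weights is used to characterize statistical query algorithms [14], [17].

**Theorem 6.1.** *Let $C$ have spread at most $\Gamma$, and let $\alpha\in(0,1/2]$. Every $\mathfrak M\in\mathrm{Min}_n(C)$ is $\alpha$-imitated by an algorithm in $\mathrm{Loc}_{n'}(C)$ in which each individual sends at most one bit, where*
$$n'\le\mathrm{poly}(n,\ \log|X|,\ \Gamma,\ 1/\alpha).$$

*Proof:* Split each row into its product terms. It suffices to imitate the resulting algorithm, since $\mathfrak M$ is a post-processing of it. By (F3), its output probabilities on $P^n$ have the form
$$q_P(\omega)=w_\omega\prod_{i=1}^nP(f_{\omega,i}),$$
where the $f_{\omega,i}$ are private queries with values in $[1/\Gamma,1]$. Put
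$$\tau=\frac\alpha{12\Gamma n},\qquad T=\Big\lfloor\frac{\ln|X|}{2\tau^2}\Big\rfloor+1,\qquad s=\Big\lceil\frac4\alpha\ln\frac{4T}\alpha\Big\rceil .$$

**Step 1: Imitation from estimates.** Assume that, for any private query $f$, we can obtain an estimate of $P(f)$ with error at most $\tau$. Maintain a distribution $P'$ by Lemma 4.2, applied to the point masses.

In each of at most $T$ rounds, draw $s$ independent outputs from $q_{P'}$, and estimate $P(f_{\omega,i})$ for all drawn $\omega$ and all $i$. If an estimate differs from $P'(f_{\omega,i})$ by more than $2\tau$, update $P'$ with that query or its complement. Otherwise, stop and output a fresh sample from $q_{P'}$. By Lemma 4.2, the procedure stops within $T$ rounds.

Call $\omega$ *bad* if $|P(f_{\omega,i})-P'(f_{\omega,i})|>3\tau$ for some $i$. Drawing a bad output forces an update. So the probability of stopping in a round where the bad outputs have $q_{P'}$-mass above $\alpha/4$ is at most $Te^{-s\alpha/4}\le\alpha/4$.

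Every output that is not bad satisfies
$$q_P(\omega)\ge(1-3\tau\Gamma)^nq_{P'}(\omega)\ge(1-\alpha/4)\,q_{P'}(\omega).$$
If the bad outputs have mass at most $\alpha/4$, it follows that $\mathrm{TV}(q_P,q_{P'})\le\alpha/2$. The total error is thus at most $3\alpha/4$.

**Step 2: Local estimates.** At most $Tsn$ estimates are requested. For each requested $f$, let $O(\tau^{-2}\log(Tsn/\alpha))$ fresh individuals each send a bit with mean $f(x_i)$, and average the bits. This protocol is local because $f$ and $\vec1-f$ lie in $C$. By Hoeffding's inequality, all estimates have error at most $\tau$, except with probability $\alpha/4$. □

By Theorems 5.2 and 6.1, the first and last inclusions in (1) are polynomial equivalences for differential privacy with $\epsilon\le1$. The exponential gap of [3] therefore lies in the middle inclusion.

To make this explicit, let $X=\{0,1\}^{d+1}$. For $\sigma\in\{0,1\}^d$, let $P_\sigma$ be the distribution of $(z,\ \sigma\cdot z\bmod2)$ for uniform $z\in\{0,1\}^d$. An algorithm *learns parities* if, for every $\sigma$, it outputs $\sigma$ with probability at least $2/3$ on independent records from $P_\sigma$.

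**Theorem 6.2.** *Let $\epsilon\in(0,1]$. Parities can be learned in $\mathrm{Max}_n(C_\epsilon)$ with $n\le\mathrm{poly}(d,1/\epsilon)$. Learning them in $\mathrm{Min}_n(C_\epsilon)$ requires $n=2^{\Omega(d)}$.*

*Proof:* Put $\theta=\tanh(\epsilon/2)$, and consider the $2^d$ private queries
$$f_\sigma(z,y)=\tfrac{1-\theta}2+\theta\,\mathbf 1[y=\sigma\cdot z\bmod2].$$
Under $P_\sigma$, the mean of $f_\sigma$ exceeds every other mean by $\theta/2$. Theorem 4.3, with $\alpha=\theta/5$ and $\beta=1/3$, identifies $\sigma$.

For the lower bound, apply Step 1 of Theorem 6.1 to a learner in $\mathrm{Min}_n(C_\epsilon)$, with $\Gamma=1+e$ and $\alpha=1/6$. The resulting procedure requests at most $Q=\mathrm{poly}(n,d)$ estimates with tolerance $\tau=\Omega(1/n)$. It finds $\sigma$ with probability at least $1/2$, however the estimates are chosen within that tolerance.

We finish with the classical statistical query argument [18]. Let $U$ be uniform on $X$. Answer a request $f$ with $U(f)$ whenever this is within the tolerance, and with $P_\sigma(f)$ otherwise. The numbers $P_\sigma(f)-U(f)$ are Fourier coefficients of $f$ at distinct characters. By Parseval's identity, at most $\tau^{-2}$ of them exceed $\tau$ in absolute value.

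Fix the coins of the procedure, and consider the run in which every answer is $U(f)$. For all but $Q\tau^{-2}$ values of $\sigma$, this is the actual run, and its output is correct for at most one of them. Averaging over the coins gives $Q\tau^{-2}+1\ge2^{d-1}$. Hence $n=2^{\Omega(d)}$. □

Several questions remain. The degrees of our polynomials are large, and we have not tried to minimize them. The probability $u(x)$ in Proposition 4.1 is an explicit finite sum, but we do not know how to evaluate it exactly in polynomial time. Finally, Proposition 5.4 uses a cone other than $C_\epsilon$, and we do not know whether the dependence on $\log|X|$ in Corollary 5.3 is necessary when $\delta=0$.
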